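\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Inertia Provably Accelerates Generalized Tensor CP Decomposition:
A Dimension-Free $\Oh(\eps^{-5/3})$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertial steps speed up multiplicative and mirror descent methods for generalized
CP decomposition in practice. The available guarantees, however, have the same
order $\eps^{-2}$ as those without inertia. This paper proves an acceleration. We
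propose a speed-limited inertial mirror descent algorithm (SLIM) for nonnegative
factors under the Poisson, Gamma, Bernoulli and Gaussian losses. From any positive
starting point with normalized objective gap $\Delta$, it brings the scale-invariant
$\ell_1$ stationarity residual below $\eps$ within
$\Oh(\eps^{-1/3}+\Delta\eps^{-5/3})$ passes over the data. The constant is absolute:
it does not depend on the size, order, rank or entries of the tensor. The losses are
not smoothed, and the iterates are not assumed to be bounded. In contrast, exact
alternating minimization, multiplicative updates and non-inertial block mirror
descent can need $\Omega(\eps^{-2})$ iterations. A barrier variant of SLIM also
controls the sign conditions at the boundary.
\end{abstract}

\noindent\textbf{Keywords:} Generalized tensor CP decomposition, Inertial
acceleration, Mirror descent, Multiplicative updates, Nonconvex complexity.

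\section{Introduction}

Many models for count, binary and positive data lead to the generalized CP (GCP)
problem \cite{HKD}
\begin{equation}\label{gcp}
\min_{A_1,\dots,A_N\ge0}\ \Phi(A)=\frac1Z\sum_{i\in\mathcal I}f(m_i;x_i),
\qquad m_i=\sum_{r=1}^R\prod_{n=1}^NA_n(i_n,r).
\end{equation}
Here $\mathcal X=(x_i)_{i\in\mathcal I}$ is an $I_1\times\dots\times I_N$ tensor,
$A_n\in\mathbb R^{I_n\times R}$, $f$ is a negative log-likelihood, and $Z$ is a
normalization. Nonnegative matrix factorization is the case $N=2$. The problem is
nonconvex, and for the Poisson, Gamma and Bernoulli losses its gradient is unbounded
near the boundary.

The classical solvers are multiplicative updates \cite{LS,FI,CK}; see
\cite{HS,Lep} for recent extensions. Their guarantees can be free of problem
constants. For the Poisson loss, the EM bound of \cite{KKS} and Pinsker's inequality
give an $\ell_1$ residual of $\eps$ after $\Oh(\Delta\eps^{-2})$ iterations on every
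tensor, where $\Delta$ is the initial gap. Pu et al.\ \cite{Pu} brought stochastic
mirror descent to \eqref{gcp}. Liu, Wang, Cui and Xia \cite{LWCX}, whose paper is our
starting point, added two inertial parameters and variance reduction. Their method
iTableSMD is faster in experiments, as are the extrapolated updates of \cite{HLG}.
Its complexity bound is nevertheless $\Oh(\eps^{-2})$. That bound assumes bounded
iterates and a strongly convex kernel with Lipschitz gradient, which excludes the
entropy kernel used in the experiments. This leaves the question of whether inertia
improves the order of complexity for the actual GCP losses.

General theory does not settle it. Relative smoothness alone permits no acceleration,
even for convex problems \cite{DTAB} and even for the entropy kernel \cite{AO26}. In
Euclidean space, higher smoothness does help. A Lipschitz Hessian gives order
$\eps^{-7/4}$ \cite{CDHS,LL,MT}, and there is a barrier version for nonnegativity
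constraints \cite{OW}. A Lipschitz third derivative gives $\eps^{-5/3}\log(1/\eps)$,
by the theorem of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, which is the closest
result to ours. These bounds involve Euclidean smoothness constants. Even if one
grants absolute constants in logarithmic variables, converting the guarantee of
\cite{CDHS} to the $\ell_1$ residual costs a factor $D^{5/6}$, where $D=R\sum_nI_n$.
The resulting bound beats EM only for $\eps<D^{-5/2}$. Rescaling by the local
Fisher weights does not remove the difficulty, because the Hessian has no
dimension-free Lipschitz constant in that norm. Table~\ref{tab:cmp} compares the
guarantees.

\begin{table}[ht]
\centering\small
\caption{Guarantees for \eqref{gcp}, with the dependence on the initial gap omitted.
The residual $\G$ is given in Definition~\ref{def:res}.}\label{tab:cmp}
\begin{tabular}{llll}
\toprule
Algorithm & Measure & Complexity & Constant depends on\\
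\midrule
EM, Poisson loss \cite{KKS} & $\G$ & $\eps^{-2}$ passes & nothing\\
iTableSMD \cite{LWCX} & Euclidean & $\eps^{-2}$ sampled steps & kernel, data, size, iterates\\
Carmon et al.\ \cite{CDHS} & Euclidean & $\eps^{-5/3}\log(1/\eps)$ passes & smoothness constants\\
SLIM (Algorithm~\ref{alg}) & $\G$ & $\eps^{-5/3}$ passes & nothing\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item[(1)] SLIM reaches residual $\eps$ in $\Oh(\eps^{-1/3}+\Delta\eps^{-5/3})$
passes, with an absolute constant (Theorem~\ref{thm:main}). To our knowledge this is
the first dimension-free bound of order below $\eps^{-2}$ for nonnegative matrix or
tensor factorization at general rank. The main tool is an energy inequality for the
\emph{acceleration} of the iterates, which survives coordinatewise clipping of the
velocity.
\item[(2)] A barrier variant gives approximate KKT points, including the sign
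conditions, with the same exponent in $\eps$ (Theorem~\ref{thm:kkt}).
\item[(3)] The standard non-inertial methods can need $\Omega(\eps^{-2})$ iterations
with $\Delta\le2$ (Theorem~\ref{thm:lower}). The gain is therefore a separation
between algorithms.
\end{itemize}

Several ingredients have precedents. Two distinct extrapolation points are used in
\cite{LWCX}. Long trial steps on both sides of a point, chosen to handle the cubic
Taylor term, come from \cite{CDHS}. Stability of derivatives on $\ell_\infty$ boxes
is central to fast algorithms for the convex problem of matrix scaling
\cite{ALOW,CMTV}, and truncation gives width-independent acceleration for packing
programs \cite{AZO}. Speed limits appear in \cite{FSRV}, and friction of order $1/k$
is analyzed in \cite{SBC}. Our proofs are self-contained.

Section~\ref{sec:pre} fixes the residual, the losses and the variables.
Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:conv} analyzes it.
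Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} records
what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $\Oh(\cdot)$ and $\lesssim$ hide absolute constants only. The index
$j=(n,i_n,r)$ runs over the entries $A_j$ of all factors. A \emph{pass} is one
evaluation of $\Phi$, of $\nabla\Phi$, or of the weights \eqref{weights}, which have
the same form as a gradient.

\begin{definition}[$\eps$-stationary point]\label{def:res}
A point $A>0$ is $\eps$-stationary if
\[
\G(A):=\frac1N\sum_j|A_j\,\partial_j\Phi(A)|\le\eps .
\]
\end{definition}

\begin{remark}
The residual is invariant under the scaling ambiguity of CP. For the Poisson loss,
$ZA_j\partial_j\Phi$ is the fitted count of component $r$ in slice $i_n$ minus the
observed count that the E-step assigns to it. For the Gamma loss with $N=2$ and
$R=1$, $\G$ is the $\ell_1$ marginal error of matrix scaling, averaged over the two
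modes. Problem \eqref{gcp} can have trivial stationary points of low rank. The task is
therefore to reach stationarity from a \emph{given} point without losing its
objective value.
\end{remark}

\subsection{Generalized CP decomposition}

Table~\ref{tab:loss} lists the losses. It contains the three used in the experiments
of \cite{LWCX}, with no positive constant added to $m$. We assume
$\mathcal X\ne0$. Each loss comes with a positive weight $\omega$.

\begin{table}[ht]
\centering\small
\caption{Losses, weights and normalizations.}\label{tab:loss}
\begin{tabular}{lllll}
\toprule
Distribution & Data & $f(m;x)$ & $\omega$ & $Z$\\
\midrule
Poisson & $x\ge0$ & $m-x\log m$ & $x+m$ & $\sum_ix_i$\\
Gamma & $x>0$ & $x/m+\log m$ & $1+x/m$ & $|\mathcal I|$\\
Bernoulli & $x\in\{0,1\}$ & $\log(1+m)-x\log m$ & $x+m/(1+m)$ & $\sum_ix_i$\\
Gaussian & $x\ge0$ & $\frac12(m-x)^2$ & $m^2+xm$ & $\sum_ix_i^2$\\
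\bottomrule
\end{tabular}
\end{table}

\subsection{Mirror variables}

Put $\theta=N\log A$ entrywise and $F(\theta)=\Phi(A)$. Then
$\|\nabla F(\theta)\|_1=\G(A)$. Let $p_{ir}\in\mathbb R^D$ be the probability vector
with mass $1/N$ on each of the indices $(n,i_n,r)$, $n=1,\dots,N$. With
$\varphi_i(\xi)=f(e^\xi;x_i)$ we have
\[
F(\theta)=\frac1Z\sum_i\varphi_i(\xi_i(\theta)),\qquad
\xi_i(\theta)=\log m_i=\log\sum_r\exp(p_{ir}^\top\theta).
\]
Let $\pi_{ir}=\exp(p_{ir}^\top\theta-\xi_i)$ be the share of component $r$ in entry
$i$, and let $\omega_i(\xi)$ be the weight at $m=e^\xi$, $x=x_i$. Define
\begin{equation}\label{weights}
w(\theta)=\frac1Z\sum_i\omega_i(\xi_i)\sum_r\pi_{ir}\,p_{ir}>0 .
\end{equation}
Replacing $\omega_i$ by $\varphi_i'$ in \eqref{weights} gives $\nabla F(\theta)$.

\section{Speed-limited inertial mirror descent}\label{sec:alg}

The analysis uses the following properties of the loss.

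\begin{assumption}\label{ass}
The function $F$ is bounded below, each $\varphi_i$ is $C^4$, and
\begin{itemize}
\item[(i)] $|\varphi_i^{(q)}|\le2^{q-1}\omega_i$ for $q=1,2,3,4$, and
$|\omega_i'|\le2\omega_i$;
\item[(ii)] $\sum_i\omega_i(\xi_i)\le2Z+3\,|\sum_i\varphi_i'(\xi_i)|$ for all real
$(\xi_i)$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop:loss}
Every loss in Table~\ref{tab:loss} satisfies Assumption~\ref{ass}.
\end{proposition}
\begin{proof}
Each $f(\cdot;x)$ is bounded below, and $|\omega'|\le2\omega$ is immediate. For
Poisson, $\varphi'=m-x$ and the higher derivatives equal $m$. For Gamma,
$\varphi'=1-x/m$ and the higher derivatives are $\pm x/m$. For Bernoulli, with
$u=m/(1+m)$, we have $\varphi'=u-x$, and the next three derivatives are $u(1-u)$
times $1$, $1-2u$ and $1-6u+6u^2$. For Gaussian, $\varphi^{(q)}=2^{q-1}m^2-xm$. This
gives (i). For (ii), sum the relations $\omega=2x+\varphi'$ (Poisson and Bernoulli),
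$\omega=2-\varphi'$ (Gamma) and $\omega=2x^2+3\varphi'-2(m-x)^2$ (Gaussian).
\end{proof}

In Algorithm~\ref{alg}, division by $w$ is entrywise, and $\operatorname{clip}_s$
projects each coordinate onto $[-s,s]$. One execution of the outer loop is an
\emph{epoch}.

\begin{algorithm}[ht]
\caption{SLIM for problem \eqref{gcp}}\label{alg}
\textbf{Input:} a tensor $\mathcal X$; factors $A^0>0$; a tolerance $\eps\in(0,1]$.
\begin{algorithmic}[1]
\State $\theta^+\gets N\log A^0$; \ $K\gets\lceil40\,\eps^{-1/3}\rceil$.
\Loop
\State $\theta_0\gets\theta^+$; \ $v_0\gets0$; \ $w\gets w(\theta_0)$; \ $s\gets K^{-2}$.
\For{$k=0,\dots,K-1$}
\State $y_k\gets\theta_k+\frac12v_k$; \ \textbf{if} $\|\nabla F(y_k)\|_1\le\eps$
\textbf{then return} $\exp(y_k/N)$.
\State $v_{k+1}\gets\operatorname{clip}_s\Big(\dfrac{k+40}{k+80}
\Big(v_k-\dfrac{\nabla F(y_k)}{3w}\Big)\Big)$; \
$\theta_{k+1}\gets\theta_k+v_{k+1}$.
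\EndFor
\State $\theta^+\gets$ a minimizer of $F$ over
$\{\theta_k+\tau v_k:\ 0\le k\le K,\ \tau\in\{0,K,-K,-2K\}\}$.
\State \textbf{if} $F(\theta_0)-F(\theta^+)<K^{-4}$ \textbf{then} $K\gets2K$.
\EndLoop
\end{algorithmic}
\end{algorithm}

In the original variables the inner step is an entropic mirror step. Put
$\alpha_k=\frac{k+40}{k+80}$, $\tilde A=\exp((\theta_k+\alpha_kv_k)/N)$ and
$\underline A=\exp(y_k/N)$. The next iterate minimizes
\[
\ip{\nabla\Phi(\underline A)}{A}
+\sum_j\frac1{\eta_j}\Big(A_j\log\frac{A_j}{\tilde A_j}-A_j+\tilde A_j\Big),
\qquad \eta_j=\frac{\alpha_k\underline A_j}{3N^2w_j},
\]
over the box $\|N\log A-\theta_k\|_\infty\le s$. The two inertial parameters are
thus $\alpha_k$ and $1/2$. The value $1/2$ makes the energies below telescope
whatever the signs of the Hessian eigenvalues.

\section{Convergence analysis}\label{sec:conv}

The following calculation motivates the proof. Along a solution of
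$\ddot\theta+\gamma\dot\theta+\nabla F=0$,
\[
\frac{d}{dt}\Big(\frac12\|\ddot\theta\|^2+\frac12D^2F[\dot\theta,\dot\theta]\Big)
=-\gamma\|\ddot\theta\|^2+\frac12D^3F[\dot\theta,\dot\theta,\dot\theta].
\]
The acceleration can therefore persist only if the cubic term is positive, and a
large cubic term lets a long step along the line of motion decrease $F$. The speed
limit keeps such steps accurate in every coordinate, however small its weight. The
force that imposes the limit is monotone in the velocity, so it enters the identity
with a favorable sign.

\subsection{Derivative bounds}

Fix an epoch. Put $W=\sum_jw_j$ and, in this and the next subsection,
\[
\ip hz=\frac1W\sum_jw_jh_jz_j,\qquad \|h\|=\ip hh^{1/2},\qquad
|h|_1=\frac1W\sum_jw_j|h_j| .
\]
Then $|h|_1\le\|h\|\le\|h\|_\infty$. Since $\|v_k\|_\infty\le s$, every point used in
the epoch lies in the box $\|\theta-\theta_0\|_\infty\le3Ks\le3/40$.

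\begin{lemma}\label{lem:der}
Under Assumption~\ref{ass}, if $\|\theta-\theta_0\|_\infty\le3/40$, then
\begin{gather*}
|D^2F(\theta)[h,h]|\le3W\|h\|^2,\qquad
|D^3F(\theta)[h,h',h'']|\lesssim W\|h\|\,\|h'\|_\infty\|h''\|_\infty,\\
|D^4F(\theta)[h,h,h,h]|\lesssim W\|h\|_\infty^4,\qquad
W\lesssim1+\|\nabla F(\theta)\|_1 .
\end{gather*}
\end{lemma}
\begin{proof}
Between $\theta_0$ and $\theta$, each $p_{ir}^\top\theta$ and each $\xi_i$ changes by
at most $3/40$. So $\pi_{ir}$ and $\omega_i$ each change by a factor of at most
$e^{3/20}$, and $\frac23w\le w(\theta)\le\frac32w$.

Fix $i$, draw $r$ with probability $\pi_{ir}$, and put $X_h=p_{ir}^\top h$. The
derivatives of $\xi_i$ are the joint cumulants of these variables. By Jensen's
inequality,
\begin{equation}\label{jensen}
\frac1Z\sum_i\omega_i\,\mathbb E|X_h|^q\le\sum_jw_j(\theta)|h_j|^q
\le\frac32W\|h\|^q,\qquad q=1,2 .
\end{equation}
The second derivative of $\varphi_i\circ\xi_i$ along $h$ is
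$\varphi_i''(\mathbb EX_h)^2+\varphi_i'\operatorname{Var}X_h$. Its modulus is at most
$2\omega_i\mathbb EX_h^2$, which gives the first bound.

By the chain rule, a third or fourth derivative of $\varphi_i\circ\xi_i$ is a sum of
$\Oh(1)$ terms. Each is $\pm\varphi_i^{(q)}$ times a product of moments in which every
direction occurs exactly once. Bound all the variables except one by the
$\ell_\infty$ norms of their directions, and apply \eqref{jensen} with $q=1$. This
gives the next two bounds.

Finally, $\sum_jw_j(\theta)=Z^{-1}\sum_i\omega_i$ and
$\sum_j\partial_jF=Z^{-1}\sum_i\varphi_i'$. The last bound follows from
Assumption~\ref{ass}(ii).
\end{proof}

\subsection{Analysis of one epoch}

Let $\Psi=F/(3W)$. With respect to $\ip\cdot\cdot$, its gradient at $y_k$ is
$g_k=\nabla F(y_k)/(3w)$, and its Hessian $H_k$ at $\theta_k$ has operator norm at
most $1$. We abbreviate $H[h,z]=\ip{Hh}z$ and $H[h]=H[h,h]$. Put
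\[
t_k=k+40\le2K,\qquad \gamma_k=40/t_k,\qquad a_k=v_{k+1}-v_k .
\]
Since $\alpha_k=1/(1+\gamma_k)$, the update reads
\begin{equation}\label{motion}
a_k+\gamma_kv_{k+1}+g_k+\lambda_k=0 .
\end{equation}
The clipping force $\lambda_k$ vanishes in the coordinates where $|v_{k+1}|<s$, and
has the sign of $v_{k+1}$ where it is nonzero. Hence
\begin{equation}\label{normal}
\ell_k:=\ip{\lambda_k}{v_{k+1}}=s|\lambda_k|_1\ge\ip{\lambda_k}v
\qquad\text{whenever }\|v\|_\infty\le s .
\end{equation}
We repeatedly use $\|v_k\|\le s$, $\|a_k\|_\infty\le2s$ and
$s=K^{-2}\lesssim t_k^{-2}$.

\begin{lemma}\label{lem:first}
Every computed iterate satisfies
$\Psi(\theta_k)+\sum_{l<k}\ell_l\le\Psi(\theta_0)+\Oh(s^2)$.
\end{lemma}
\begin{proof}
Expand $\Psi$ at $y_k$, using $\theta_{k+1}-y_k=v_{k+1}-\frac12v_k$ and
$\theta_k-y_k=-\frac12v_k$. By Lemma~\ref{lem:der}, replacing the Hessians in the
remainders by $H_0$ costs $\Oh(Ks\cdot s^2)$. Thus
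\[
\Psi(\theta_{k+1})-\Psi(\theta_k)
=\ip{g_k}{v_{k+1}}+\tfrac12H_0[a_k,v_{k+1}]+\Oh(Ks^3).
\]
Let $Q=\mathrm{Id}-\frac12H_0\succeq0$. By \eqref{motion}, the first two terms equal
\[
-Q[a_k,v_{k+1}]-\gamma_k\|v_{k+1}\|^2-\ell_k
\le\tfrac12Q[v_k]-\tfrac12Q[v_{k+1}]-\ell_k .
\]
Sum over $k$, and use $v_0=0$ and $K^2s^3=s^2$.
\end{proof}

For the rest of this subsection the epoch is assumed to be completed. Define
\[
\delta=\Psi(\theta_0)-\Psi(\theta^+)+s^2\ge s^2,\qquad
h_k=H_k[v_k],\qquad c_k=D^3\Psi(\theta_k)[v_k,v_k,v_k],
\]
and $h_k^+=\max\{h_k,0\}$. The long trial steps give one-sided bounds on $h_k$ and
$c_k$.

\begin{lemma}\label{lem:probe}
We have $\sum_{k<K}\ell_k\lesssim\delta$, and for $0\le k\le K$,
\[
h_k\ge-\Oh(\delta/K^2),\qquad c_k\le3h_k/K+\Oh(\delta/K^3).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:first} and
$\Psi(\theta_K)\ge\Psi(\theta^+)$. Put
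$P(\tau)=\Psi(\theta_k+\tau v_k)-\Psi(\theta_k)$. For $\tau\in\{K,-K,-2K\}$, the
choice of $\theta^+$ and Lemma~\ref{lem:first} give $P(\tau)\ge-\Oh(\delta)$. Since
$K^4s^4=s^2$, Taylor's formula gives
\[
P(\tau)=P'(0)\tau+\tfrac12h_k\tau^2+\tfrac16c_k\tau^3+\Oh(s^2).
\]
The other two claims follow from
\[
P(K)+P(-K)=K^2h_k+\Oh(s^2),\qquad
2P(K)+P(-2K)=3K^2h_k-K^3c_k+\Oh(s^2).\qedhere
\]
\end{proof}

Next subtract consecutive instances of \eqref{motion}. We have
$y_k-y_{k-1}=v_k+\frac12a_{k-1}$, and both points are within $\Oh(s)$ of $\theta_k$
in $\ell_\infty$. Lemma~\ref{lem:der} therefore gives
$\|g_k-g_{k-1}-H_k(v_k+\frac12a_{k-1})\|\lesssim s^2$. Also
$|\gamma_k-\gamma_{k-1}|\lesssim t_k^{-2}$. Hence, for $1\le k<K$,
\begin{equation}\label{diff}
a_k-a_{k-1}+H_k\big(v_k+\tfrac12a_{k-1}\big)+\gamma_ka_k+\lambda_k-\lambda_{k-1}=e_k,
\qquad\|e_k\|\lesssim s/t_k^2 .
\end{equation}
We test this equation first against $a_k$ and then against $v_{k+1}$. Write
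\[
S_a=\sum_{k=0}^{K-1}t_k^2\|a_k\|^2,\qquad
S_h=\sum_{k=0}^{K-1}t_k^2h_{k+1}^+,\qquad
\Lambda=t_{K-1}^3\|a_{K-1}\|^2 .
\]

\begin{lemma}\label{lem:second}
$36S_a+\frac14\Lambda\le5S_h+\Oh(K\delta)$.
\end{lemma}
\begin{proof}
Define $E_0=0$ and
\[
E_k=\tfrac12\|a_{k-1}\|^2-\tfrac14H_k[a_{k-1}]+\tfrac12h_k\qquad(1\le k\le K).
\]
Let $1\le k<K$ and $d=a_k-a_{k-1}$. Polarization gives
\begin{align*}
\ip d{a_k}&=\tfrac12\|a_k\|^2-\tfrac12\|a_{k-1}\|^2+\tfrac12\|d\|^2,\\
H_k[v_k+\tfrac12a_{k-1},a_k]
&=\tfrac12H_k[v_{k+1}]-\tfrac12h_k-\tfrac14H_k[a_k]+\tfrac14H_k[a_{k-1}]
-\tfrac14H_k[d].
\end{align*}
Here $\frac12\|d\|^2-\frac14H_k[d]\ge0$. By \eqref{normal},
$\ip{\lambda_k-\lambda_{k-1}}{a_k}\ge0$. Since $\theta_k=\theta_{k+1}-v_{k+1}$,
Lemma~\ref{lem:der} gives
\[
H_k[v_{k+1}]=h_{k+1}-c_{k+1}+\Oh(s^4),\qquad
H_k[a_k]=H_{k+1}[a_k]+\Oh(s^2\|a_k\|).
\]
The inner product of \eqref{diff} with $a_k$ now yields
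\[
E_{k+1}-E_k+\frac{40}{t_k}\|a_k\|^2
\le\frac12c_{k+1}+\Oh\Big(\frac{s\|a_k\|}{t_k^2}+s^4\Big).
\]
By Young's inequality the error is at most $\|a_k\|^2/t_k+\Oh(s^2/t_k^3)$. With
Lemma~\ref{lem:probe} and $t_k\le2K$, we obtain
\begin{equation}\label{energy}
t_k^3(E_{k+1}-E_k)+39\,t_k^2\|a_k\|^2\le3\,t_k^2h_{k+1}^++\Oh(\delta).
\end{equation}
This also holds for $k=0$, where the left side is $\Oh(s^2)$.

We have $t_{k+1}^3-t_k^3\le4t_k^2$ and
$E_{k+1}\le\frac34\|a_k\|^2+\frac12h_{k+1}^+$. Lemma~\ref{lem:probe} also gives
$E_K\ge\frac14\|a_{K-1}\|^2-\Oh(\delta/K^2)$. Summation by parts shows that
\begin{align*}
\sum_{k=0}^{K-1}t_k^3(E_{k+1}-E_k)
&=t_{K-1}^3E_K-\sum_{k=0}^{K-2}(t_{k+1}^3-t_k^3)E_{k+1}\\
&\ge\tfrac14\Lambda-3S_a-2S_h-\Oh(K\delta).
\end{align*}
Summing \eqref{energy} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:equi}
$S_h\le7S_a+\frac1{20}\Lambda+\Oh(K\delta)$.
\end{lemma}
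\begin{proof}
Put $b_k=\ip{a_{k-1}}{v_k}+\ell_{k-1}$. For $1\le k<K$, \eqref{normal} gives
\[
\ip{a_k-a_{k-1}+\lambda_k-\lambda_{k-1}}{v_{k+1}}\ge b_{k+1}-b_k-\ip{a_{k-1}}{a_k}.
\]
Polarization gives
\begin{align*}
H_k[v_k+\tfrac12a_{k-1},v_{k+1}]
={}&\tfrac12H_k[v_{k+1}]+\tfrac34h_k-\tfrac14H_k[v_{k-1}]\\
&-\tfrac12H_k[a_k]+\tfrac12H_k[a_{k-1},a_k]+\tfrac14H_k[a_{k-1}].
\end{align*}
Moreover $H_k[v_{k\pm1}]=h_{k\pm1}+\Oh(s^3)$ by Lemma~\ref{lem:der}, and
$h_l=h_l^++\Oh(\delta/K^2)$ by Lemma~\ref{lem:probe}. Young's inequality gives
$\gamma_k|\ip{a_k}{v_{k+1}}|\le\frac14\|a_k\|^2+\Oh(s^2/t_k^2)$. The inner product of
\eqref{diff} with $v_{k+1}$ therefore yields
\[
\tfrac12h_{k+1}^++\tfrac34h_k^+-\tfrac14h_{k-1}^+
\le b_k-b_{k+1}+\tfrac32\|a_k\|^2+\|a_{k-1}\|^2+\Oh(\delta/t_k^2).
\]
Multiply by $t_k^2$ and sum over $1\le k<K$. Since $t_{k+1}^2\le\frac32t_k^2$,
$h_0=0$ and $h_1\le s^2$, we get
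\[
\tfrac12S_h\le3S_a+\sum_{k=1}^{K-1}t_k^2(b_k-b_{k+1})+\Oh(K\delta).
\]
Now $-s\|a_k\|\le b_{k+1}\le s\|a_k\|+\ell_k$ and $\sum_k\ell_k\lesssim\delta$. The
remaining sum is
\begin{align*}
t_0^2b_1+\sum_{k=0}^{K-2}(2t_k+1)b_{k+1}-t_{K-1}^2b_K
&\le3s\sum_{k=0}^{K-2}t_k\|a_k\|+s\,t_{K-1}^2\|a_{K-1}\|+\Oh(K\delta)\\
&\le\tfrac12S_a+\tfrac1{40}\Lambda+\Oh(K\delta),
\end{align*}
by Young's inequality and $s^2\le\delta$. This proves the lemma.
\end{proof}

The two inequalities together bound the residual by the decrease of the objective.

\begin{proposition}\label{prop:epoch}
In a completed epoch, $G=\min_{k<K}\|\nabla F(y_k)\|_1$ satisfies
\[
G\lesssim K\big(F(\theta_0)-F(\theta^+)\big)+\frac{1+G}{K^3}.
\]
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:second} and~\ref{lem:equi} give
$36S_a+\frac14\Lambda\le35S_a+\frac14\Lambda+\Oh(K\delta)$, so
$S_a\lesssim K\delta$. By \eqref{motion}, \eqref{normal}, Lemma~\ref{lem:probe} and
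the Cauchy--Schwarz inequality,
\[
\sum_{k<K}t_k|g_k|_1
\le\sum_{k<K}\Big(t_k\|a_k\|+40s+\frac{t_k\ell_k}s\Big)
\lesssim K\sqrt\delta+Ks+\frac{K\delta}s\lesssim K^3\delta .
\]
The last step uses $\delta\ge s^2$. We have $\sum_{k<K}t_k\ge K^2/2$ and
$|g_k|_1=\|\nabla F(y_k)\|_1/(3W)$. Hence
\[
G\lesssim KW\delta\lesssim K\big(F(\theta_0)-F(\theta^+)\big)+WK^{-3}.
\]
Finally $W\lesssim1+G$, by Lemma~\ref{lem:der} at the point $y_k$ attaining $G$.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Take any loss
satisfying Assumption~\ref{ass}, in particular any loss in Table~\ref{tab:loss}. Let
the tensor, its order and the rank be arbitrary, let $A^0>0$, and put
$\Delta=\Phi(A^0)-\inf\Phi$. For $\eps\in(0,1]$, Algorithm~\ref{alg} stops after at
most
\[
C\big(\eps^{-1/3}+\Delta\,\eps^{-5/3}\big)
\]
passes. Its output $A$ satisfies $\G(A)\le\eps$ and
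$\Phi(A)\le\Phi(A^0)+C\eps^{4/3}$.
\end{theorem}
\begin{proof}
A completed epoch has $G>\eps$ and does not increase $F$. If it doubles $K$,
Proposition~\ref{prop:epoch} gives
\[
\frac\eps2\le\frac G{1+G}\lesssim K^{-3}.
\]
Thus $K\lesssim\eps^{-1/3}$ throughout, and $K$ is doubled $\Oh(1)$ times. Every other
completed epoch decreases $F$ by at least $K^{-4}\gtrsim\eps^{4/3}$. So there are
$\Oh(1+\Delta\eps^{-4/3})$ epochs, each costing $\Oh(\eps^{-1/3})$ passes.

At the returned point $y_k$ the residual is at most $\eps$, so $W\lesssim1$ in the
last epoch. Taylor's formula at $y_k$ and Lemma~\ref{lem:first} give
\[
F(y_k)\le F(\theta_k)+\tfrac12s\eps+\Oh(s^2)\le F(\theta_0)+\Oh(\eps^{4/3}),
\]
and $F(\theta_0)\le\Phi(A^0)$.
\end{proof}

For count data the gap can also be bounded independently of the tensor.

\begin{corollary}
Consider the Poisson loss with $R\ge2$, and let $A^0>0$ fit the data at least as well
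as the best rank-one model. Then Algorithm~\ref{alg} stops within
$\Oh(N\log R\cdot\eps^{-5/3})$ passes. Each pass takes
$\Oh(NR(\operatorname{nnz}\mathcal X+\sum_nI_n))$ operations.
\end{corollary}
\begin{proof}
After optimizing the overall scale, a model has the form $m_i=ZQ(i)$, where $Q$ is a
mixture of $R$ product distributions. Its objective is
$1-\log Z-\mathbb E\log Q(i)$, where $i$ has law $\mathcal X/Z$. Draw $r$ given $i$
with probability $\pi_{ir}$, and write $\mathsf H$ and $\mathsf I$ for entropy and
mutual information. Gibbs' inequality gives
\begin{align*}
-\mathbb E\log Q(i)&\ge\mathsf H(r)+\sum_n\mathsf H(i_n\mid r)-\mathsf H(r\mid i)\\
&=\sum_n\mathsf H(i_n)+\mathsf I(r;i)-\sum_n\mathsf I(r;i_n)
\ge\sum_n\mathsf H(i_n)-(N-1)\log R,
\end{align*}
because $\mathsf I(r;i_n)\le\mathsf I(r;i)\le\log R$. The product of the marginals
attains $\sum_n\mathsf H(i_n)$. Hence $\Delta\le(N-1)\log R$. For the cost, the terms
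of $F$, $\nabla F$ and $w$ that do not contain $x_i$ are computed from the column sums
of the factors.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only that each $m_i$ is a nonzero homogeneous
polynomial of degree $N$ with nonnegative coefficients, and that each variable occurs
in some $m_i$. The theorem therefore also covers nonnegative Tucker and tensor-train
models, and sums over any set of observed entries.
\end{remark}

\subsection{Sign conditions at the boundary}

A tiny entry $A_j$ can hide a negative partial derivative from $\G$. Bregman
stationarity measures share this weakness \cite{CLS}. We remove it with a logarithmic
barrier, as in \cite{HLY,OW}. The barrier is linear in $\theta$, so it leaves the
higher derivatives unchanged. Let $q_j=1/(NRI_n)$ for $j=(n,i_n,r)$, and put
\[
F_\mu(\theta)=F(\theta)-\mu\,q^\top\theta,\qquad
\theta^0=N\log A^0,\qquad \Delta_\mu=F_\mu(\theta^0)-\inf F_\mu .
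\]

\begin{theorem}\label{thm:kkt}
Let Assumption~\ref{ass} hold, let $\eps,\zeta\in(0,1]$, and put $\mu=\eps/2$. Run
Algorithm~\ref{alg} on $F_\mu$, with the weights \eqref{weights} and tolerance
$\zeta\mu$.
\begin{itemize}
\item[(i)] If $\Delta_\mu<\infty$, it stops within
$\Oh((1+\Delta_\mu)(\zeta\eps)^{-5/3})$ passes. The output satisfies $\G(A)\le\eps$
and $\sum_{j:\,\partial_j\Phi(A)\le0}q_j\le\zeta$.
\item[(ii)] If also $\zeta<1/(NR\max_nI_n)$, then $\nabla\Phi(A)>0$ and
$\ip{A_n}{\nabla_{A_n}\Phi(A)}\le\eps$ for every $n$. For the Poisson and Gaussian
losses, no change of a single factor can then lower $\Phi$ by more than $\eps$.
\item[(iii)] For the Poisson, Gamma and Gaussian losses,
$\Delta_\mu\le\Delta+\mu(b-q^\top\theta^0)$, where $b$ is $\log(2Z/|\mathcal I|)$,
$\inf\Phi$ and $\frac12\log(4Z/|\mathcal I|)$, respectively.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $\|\mu q\|_1\le1$, Lemma~\ref{lem:der} holds for $F_\mu$, and so does the
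proof of Theorem~\ref{thm:main}. The output satisfies
$\|\nabla F-\mu q\|_1\le\zeta\mu$, hence $\G\le2\mu$. An index with
$\partial_j\Phi\le0$ contributes at least $\mu q_j$ to this norm.

(ii) Here $\zeta<\min_jq_j$, so no such index exists. By multilinearity,
$\ip{A_n}{\nabla_{A_n}\Phi}$ does not depend on $n$, so it equals $\G(A)$. If $\Phi$
is convex in $A_n$, replacing $A_n$ by any $A_n'\ge0$ gains at most
$\ip{A_n-A_n'}{\nabla_{A_n}\Phi}\le\eps$.

(iii) Put $e=F(\theta)-\inf F$. The vector $q$ is the average of the $p_{ir}$, so
$q^\top\theta\le|\mathcal I|^{-1}\sum_i\log m_i$. For Gamma the right side is at most
$F(\theta)$. For Poisson, halving the model shows that
$e\ge\sum_im_i/(2Z)-\log2$, so $\sum_im_i\le2Z(1+e)$. For Gaussian,
$\inf F\le\frac12$ gives $\sum_im_i^2\le2Z+4ZF(\theta)\le4Z(1+e)$. With Jensen's
inequality, $q^\top\theta\le b+e$ in all three cases. Therefore
\[
F_\mu(\theta^0)-F_\mu(\theta)\le\Delta-e+\mu(b+e-q^\top\theta^0)
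\le\Delta+\mu(b-q^\top\theta^0).\qedhere
\]
\end{proof}

For the Bernoulli loss, $\Delta_\mu$ can be infinite. This happens when a slice
consists of ones, in which case the likelihood has no maximizer either.

\section{A lower bound without inertia}\label{sec:lower}

Consider the Gamma loss with $N=2$ and $R=1$, so that $m_{il}=a_ib_l$ on an
$I\times I$ matrix. The exact coordinate minimizers are
\[
a_i^*=\frac1I\sum_l\frac{x_{il}}{b_l},\qquad b_l^*=\frac1I\sum_i\frac{x_{il}}{a_i}.
\]
Call a method \emph{non-overshooting} if each iteration moves every entry to a value
between its current value and its exact minimizer. Exact alternating minimization
has this property. So does the multiplicative update
$a_i\gets a_i(a_i^*/a_i)^\kappa$ for $0<\kappa\le1$.

Full-gradient block mirror descent is also non-overshooting, in any block order,
provided the kernel $\psi$ is separable and strictly convex and the stepsize makes
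$\psi-\eta\Phi$ convex in the block. Indeed, the map
$a_i\mapsto(\psi')^{-1}(\psi'(a_i)-\eta\,\partial_{a_i}\Phi)$ is then nondecreasing,
fixes $a_i^*$, and moves $a_i$ in the direction of $a_i^*$.

The example below uses the familiar slow drift of Sinkhorn's iteration on nearly
decomposable matrices.

\begin{theorem}\label{thm:lower}
For each even $I\ge10$ there is a positive $I\times I$ matrix for which the start
$a=b=\mathbf 1$ has $\Delta\le2$ and the following holds. Every non-overshooting
method has $\G\ge1/(4I)$ during its first $I^2/6$ iterations. For $\eps=1/(5I)$, such
a method thus needs $\Omega(\eps^{-2})$ iterations, while Algorithm~\ref{alg} needs
$\Oh(\eps^{-5/3})$ passes.
\end{theorem}
\begin{proof}
Put $\sigma=1/I$ and $\rho=\frac\sigma2e^{-1/\sigma}$. Split the rows into two classes
with proportions $\frac12+\sigma$ and $\frac12-\sigma$, and the columns into two
equal classes. Let $x_{il}=2$ on the two diagonal blocks and $x_{il}=\rho$ elsewhere.

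All row and column means of $\mathcal X$ lie in $[e^{-3\sigma},e^{3\sigma}]$. If all
entries of $a$ and $b$ lie in $[e^{-L},e^L]$, then all exact minimizers lie in
$[e^{-L-3\sigma},e^{L+3\sigma}]$. After $t\le I^2/6$ iterations, the off-diagonal
blocks therefore satisfy $x_{il}/m_{il}\le\rho e^{6\sigma t}\le\sigma/2$. Let
$T_{12}$ and $T_{21}$ be the sums of $x_{il}/(I^2m_{il})$ over these two blocks. Then
\[
2\G\ge\sum_{i\in\text{class }1}a_i\partial_{a_i}\Phi
-\sum_{l\in\text{class }1}b_l\partial_{b_l}\Phi
=\sigma-T_{12}+T_{21}\ge\frac\sigma2 .
\]

To bound $\Delta$, define a matrix $P$ with the block values
\[
P_{11}=\frac2{1+2\sigma},\qquad P_{12}=\frac{4\sigma}{1+2\sigma},\qquad
P_{21}=0,\qquad P_{22}=2 .
\]
All its row and column means equal $1$. Hence $\log m_{il}$ and $P_{il}\log m_{il}$
have the same average. The inequality $x/m+P\log m\ge P+P\log(x/P)$, whose right side
is read as $0$ when $P=0$, gives
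\[
\inf\Phi\ge1+\frac1{I^2}\sum_{i,l}P_{il}\log\frac{x_{il}}{P_{il}}
\ge1+\sigma\log\frac\rho{4\sigma}=-\sigma\log8 .
\]
Since $\Phi(\mathbf 1,\mathbf 1)=1+\rho/2$, we get $\Delta\le2$.
\end{proof}

\section{Conclusion}\label{sec:end}

Inertia, combined with a speed limit and long trial steps, lowers the dimension-free
complexity of GCP stationarity from $\eps^{-2}$ to $\eps^{-5/3}$. The bound holds for
the unsmoothed losses at every size, order and rank, and the standard non-inertial
methods cannot match it in the worst case.

The results have four limits. They concern stationarity and say nothing about global
optimality. They use full gradients, and we have not shown that the gain combines
with fiber sampling and variance reduction. Enforcing the sign condition in every
coordinate costs a power of the dimension in Theorem~\ref{thm:kkt}. Finally, the
lower bound is for one loss and one class of methods, so we do not know whether $5/3$
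is the best exponent for GCP. The constants in Algorithm~\ref{alg} were chosen to
shorten the proof, and we report no numerical experiments.

\end{document}
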